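# Minimal Revision as Seen from the True State

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who revises her beliefs as little as possible may miss the truth, and whether she does depends on her prior. Baccini, Christoff, Gierasimczuk and Verbrugge showed that minimal revision learns every finitely identifiable space. They also characterised its successful priors on finite spaces, and those of conditioning and lexicographic upgrade on all spaces. We give short, self-contained proofs of all four of their theorems. For minimal revision, we keep track only of the states that are ahead of the true state and those that are tied with it. This yields a formula for the agent's conjectures, from which the theorems can be read off. The same formula characterises the successful priors on infinite spaces, which they left open.

## 1 Introduction

Suppose that a doctor ranks several diagnoses by plausibility and then receives test results one at a time. After each result she moves the best diagnoses that fit it to the top of her list, and changes nothing else. This policy is Boutilier's *minimal revision* [6, 7]. Will it lead her to the right diagnosis? Not always, even if every result is correct: she may forget an early result and later adopt a diagnosis that it had excluded. Such limitations were studied by Kelly [11] and by Baltag, Gierasimczuk and Smets [3, 4, 9], whose framework we use.

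Baccini, Christoff, Gierasimczuk and Verbrugge [2] showed how much minimal revision can still do. It learns all finitely identifiable spaces (Theorem 1) and all finite strongly separated spaces (Theorem 2). On finite spaces, its successful priors are those admitting a certain tell-tale map (Theorem 3). A second kind of tell-tale map does the same job for conditioning and lexicographic upgrade (Theorem 4). Our main target is Theorem 3, but we prove all four, with their original numbering.

The only earlier proofs we know are those in [2]. There, Theorem 1 goes through Mukouchi's characterisation of finite identifiability [12]. Theorem 3 rests on three lemmas, followed by an argument that traces individual states and observables through the changing order. Theorem 4 is proved separately for each method, using the locking sequence lemma and four facts about lexicographic upgrade.

Our simplification is to disregard most of the changing order. *Seen from the true state, nothing happens until an observation excludes all the states ahead of it. From then on, minimal revision is just intersection.* This is Lemma 1, and it is all that Theorems 1–3 need. Its closest relative is Boutilier's reduction of a sequence of minimal revisions to a single revision [6, 7] (see also [8, §3.1]), which we do not use. For Theorem 4, we combine two known ideas so as to treat both methods at once.

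Section 2 fixes the definitions. Section 3 proves Lemma 1 and applies it to universality (Section 3.1), to priors on finite spaces (Section 3.2) and to priors on infinite spaces (Section 3.3). Section 4 treats the other two methods, and Section 5 concludes.

## 2 Background and Definitions

The notions below come from [2, 4]. The success criterion goes back to Gold [10].

**Definition 1.** An **epistemic space** $\mathbf S=\langle S,O\rangle$ consists of a set $S$ of states and a set $O\subseteq\mathcal P(S)$ of observables, both at most countable. We put $O_s=\{p\in O: s\in p\}$ and require $O_s\ne O_t$ for $s\neq t$. The space is **finite** if $S$, and hence $O$, is finite. A **stream for $s$** is an infinite sequence $p_1,p_2,\dots$ whose set of entries is exactly $O_s$.

Streams are thus sound and complete. As is implicit in [2], we assume that every state has a stream, that is, $O_s\ne\emptyset$. (The original statements need this. For $S=\{s,t\}$ and $O=\{\{t\}\}$, a prior preferring $t$ would succeed, vacuously at $s$, without admitting either kind of tell-tale map.) For $F\subseteq O$, we write $\bigcap F$ for the set of states satisfying all members of $F$, with $\bigcap\emptyset=S$.

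**Definition 2.** A **prior** is a preorder $\preceq$ on $S$. A total preorder is a **plausibility order**. We say that $t$ is **ahead of** $s$, written $t\prec s$, if $t\preceq s$ and $s\not\preceq t$. The two are **tied**, written $t\simeq s$, if $t\preceq s\preceq t$. For $X\subseteq S$, the set $\min X$ consists of the members of $X$ that have no member of $X$ ahead of them.

We do not assume well-foundedness, so $\min X$ may be empty even when $X$ is not.

**Definition 3.** To **promote** a set $A\subseteq S$ is to put each of its members ahead of each non-member, keeping the order within $A$ and within $S\setminus A$. On observing $p$:

- **minimal revision** (**mini**) promotes $\min p$, computed in the current order;
- **lexicographic upgrade** (**lex**) promotes $p$;
- **conditioning** (**cond**) deletes the states outside $p$.

Promotion preserves both being a preorder and being total.

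**Definition 4.** Fix a method and a prior. Along a stream, the **conjecture** $C_n$, for $n\geq 1$, is the set of minimal states after revising by $p_1,\dots,p_n$ in turn. A state $s$ is **identified** if, on every stream for $s$, we have $C_n=\{s\}$ for all large $n$. The prior is **appropriate** for the method if every state is identified. A method is **universal** on a class of spaces if each space in the class has an appropriate prior.

## 3 Minimal Revision along a Stream

In this section the prior is a plausibility order. For a state $s$, define from the prior

$$B_s=\{t: t\prec s\},\qquad E_s=\{t: t\simeq s\},\qquad G_s=\{p\in O_s: s\in\min p\}.$$

Borrowing a word from [2], we say that the members of $G_s$ *favour* $s$. They are the observables in $O_s$ that are disjoint from $B_s$. By totality,

$$\min p=E_s\cap p\qquad\text{for all }p\in G_s.\tag{1}$$

**Lemma 1.** *Let $p_1,p_2,\dots$ be a stream for $s$. Let $m$ be the first index with $p_m\in G_s$, or $m=\infty$ if there is none. Under **mini**, we have $s\notin C_n$ for $n<m$, and*

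$$C_n=E_s\cap p_m\cap\dots\cap p_n\qquad\text{for }n\ge m.$$

*Proof.* Let $B$ be the set of states currently ahead of $s$, and $E$ the set of those currently tied with it. Consider one revision by some $p\in O_s$. The current order is total, so there are the following two cases.

- If $p$ meets $B$, then $\min p\subseteq B$. Only states already ahead of $s$ are promoted, so $(B,E)$ is unchanged.
- If $p$ misses $B$, then $\min p=E\cap p$, which contains $s$. Promoting this set turns $(B,E)$ into $(\emptyset,E\cap p)$.

Initially $(B,E)=(B_s,E_s)$. So the first case applies before step $m$, and the second applies at step $m$. From then on $B=\emptyset$, so the second case always applies. Finally, the conjecture omits $s$ when $B\neq\emptyset$, and equals $E$ when $B=\emptyset$. ∎

### 3.1 The Flat Prior Learns All Finitely Identifiable Spaces

For the *flat* prior, which ties all states, we have $E_s=S$ and $G_s=O_s$. Lemma 1 then gives

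$$C_n=p_1\cap\dots\cap p_n.\tag{2}$$

As in [2], this prior witnesses both universality results.

**Definition 5.** A space is **finitely identifiable** if there is a partial function $L$ from finite sequences of observables to subsets of $S$ with the following property. On every stream for any state $s$, the function $L$ is defined on exactly one initial segment, and its value there is $\{s\}$. A space is **strongly separated** if $O_s\not\subseteq O_t$ whenever $s\ne t$.

**Theorem 1** ([2]). *Every finitely identifiable space has an appropriate prior for **mini**.*

*Proof.* Take the flat prior and a stream for $s$. Choose $n\geq1$ by which $L$ has answered $\{s\}$. Any $t\in p_1\cap\dots\cap p_n$ has a stream beginning with $p_1,\dots,p_n$. On that stream $L$ also answers $\{s\}$, so $t=s$. By (2), $C_k=\{s\}$ for all $k\ge n$. ∎

**Theorem 2** ([2]). *Every finite strongly separated space has an appropriate prior for **mini**.*

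*Proof.* Take the flat prior and a stream for $s$. Since $O_s$ is finite, (2) gives $C_n=\bigcap O_s$ for all large $n$. By strong separation, this set is $\{s\}$. ∎

Theorem 2 covers finite spaces in which $O$ is closed under complement. Indeed, if $p$ distinguishes $s$ from $t$, then $p$ or its complement belongs to $O_s\setminus O_t$.

### 3.2 Which Priors Succeed on Finite Spaces?

**Definition 6** ([2]). A **finite space mini tell-tale map** gives each state $s$ a set $F_s\subseteq O_s$ with the following property. There is $p\in F_s$ with $s\in\min p$ such that, for every $t\ne s$ with $t\simeq s$ and $t\in\min p$, some $q\in F_s$ satisfies $s\in\min q$ and $t\notin\min q$.

**Theorem 3** ([2]). *On a finite space, a plausibility order is appropriate for **mini** if and only if it admits a finite space mini tell-tale map.*

*Proof.* Fix $s$. If any set $F_s$ satisfies Definition 6, then $O_s$ does. For $F_s=O_s$, the definition says that $G_s\neq\emptyset$ and that no state other than $s$ lies in $\min q$ for all $q\in G_s$. By (1), this means

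$$G_s\ne\emptyset\qquad\text{and}\qquad E_s\cap\bigcap G_s=\{s\}.\tag{3}$$

It remains to show that $s$ is identified if and only if (3) holds.

[⇒] By Lemma 1, $G_s\ne\emptyset$, since otherwise $s$ is never conjectured. Take the stream that lists $O_s\setminus G_s$ once and then cycles through $G_s$ forever. By Lemma 1, its conjectures are eventually equal to $E_s\cap\bigcap G_s$. So this set is $\{s\}$.

[⇐] In any stream for $s$, every member of the finite nonempty set $G_s$ occurs, and none occurs before position $m$. By Lemma 1, $s\in C_n\subseteq E_s\cap\bigcap G_s=\{s\}$ for all large $n$. ∎

In words, the observations favouring $s$ must break all its ties, because the others may arrive too early to count. The idea of presenting observations too early comes from [2, Lemma 4], where the stream depends on a chosen rival of $s$. Here one stream handles all rivals.

For example, take the space of [2, Figure 3], with observables $p=\{s,u\}$, $q=\{s,t\}$, $r=\{t,u\}$ and prior $t\prec s\simeq u$. Then $G_s=\{p\}$ and $E_s\cap p=\{s,u\}$, so (3) fails. Our proof returns their misleading stream $q,p,p,\dots$.

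### 3.3 Which Priors Succeed on Infinite Spaces?

The conclusion of [2] asks which priors are appropriate for **mini** on arbitrary spaces. For sound and complete streams, the argument above gives the answer. The only new point is that at most finitely many observations can precede the first favouring one. Nothing else in this paper depends on this extension.

**Proposition 1.** *On any epistemic space, a plausibility order is appropriate for **mini** if and only if every state $s$ satisfies the following: $G_s\ne\emptyset$, and for every finite $U\subseteq O_s\setminus G_s$ there is a finite $D\subseteq O_s\setminus U$ with $E_s\cap\bigcap D=\{s\}$.*

*Proof.* [⇒] As before, $G_s\ne\emptyset$. Given $U$, take a stream that lists $U$, then a member of $G_s$, and then all of $O_s\setminus U$, with repetitions if necessary. Choose $n\ge m$ with $C_n=\{s\}$. By Lemma 1, $D=\{p_m,\dots,p_n\}$ works.

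[⇐] Given a stream for $s$, the index $m$ is finite. Put $U=\{p_1,\dots,p_{m-1}\}$ and choose $D$ accordingly. Every member of $D$ occurs at position $m$ or later. By Lemma 1, $s\in C_n\subseteq E_s\cap\bigcap D=\{s\}$ for all large $n$. ∎

## 4 Which Priors Succeed for Conditioning and Lexicographic Upgrade?

In this section the space may be infinite, and the prior may be any preorder.

**Definition 7** ([2]). A **generalised conditioning tell-tale map** gives each state $s$ a set $F_s$ such that:

- (i) $F_s$ is finite;
- (ii) $F_s\subseteq O_s$;
- (iii) $s\prec t$ for every $t\in\bigcap F_s$ that is comparable with $s$ and distinct from it;
- (iv) whenever $F$ is finite, $F_s\subseteq F\subseteq O_s$, and $t\in\bigcap F$ is incomparable with $s$, some $v\in\bigcap F$ satisfies $v\prec t$.

The range of $F$ in (iv) is written "$F'_s\supseteq F_s\subseteq O_s$" in [2]. We have spelled it out as it is used in the proofs there.

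The agreement of **lex** and **cond** on sound data is familiar from [4, 9]. We check that it does not require totality.

**Lemma 2.** *On a stream for $s$, both **cond** and **lex** conjecture $C_n=\min(p_1\cap\dots\cap p_n)$, with the minimum taken in the prior.*

*Proof.* For **cond** this is immediate. For **lex**, put $X=p_1\cap\dots\cap p_n$. Two members of $X$ are promoted together at every step, so they keep their prior relation. If $u\in X$ and $v\notin X$, then the last of $p_1,\dots,p_n$ that omits $v$ puts $u$ ahead of $v$, and the remaining steps promote both. So $X$ ends up ahead of all other states, carrying its prior order. It is nonempty because $s\in X$, and hence $C_n=\min X$. ∎

**Theorem 4** ([2]). *For any preorder on an epistemic space, the following are equivalent: it admits a generalised conditioning tell-tale map; it is appropriate for **cond**; it is appropriate for **lex**.*

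*Proof.* Fix $s$, and call a finite $F\subseteq O_s$ *good* if $\min\bigcap F=\{s\}$. For a finite $F_s\subseteq O_s$, conditions (iii) and (iv) together are equivalent to

$$\text{every finite }F\text{ with }F_s\subseteq F\subseteq O_s\text{ is good.}\tag{4}$$

Indeed, (iii) makes $s$ minimal in $\bigcap F$, and (iii) or (iv) makes each other member non-minimal. Conversely, (4) gives (iv) directly. It also gives (iii), since any $t\in\bigcap F_s$ with $t\preceq s$ is minimal there along with $s$, and so equals $s$.

It remains to show, for either method, that $s$ is identified if and only if some finite $F_s\subseteq O_s$ satisfies (4). By Lemma 2, $C_n=\{s\}$ exactly when $\{p_1,\dots,p_n\}$ is good.

[⇐] On any stream for $s$, the set $\{p_1,\dots,p_n\}$ contains $F_s$ for all large $n$, and is then good.

[⇒] Suppose that no $F_s$ satisfies (4). Then every finite subset of $O_s$ extends to a finite subset that is not good. Fix a stream $q_1,q_2,\dots$ for $s$, and build a new sequence in rounds. In round $i$, append $q_i$, and then append finitely many members of $O_s$ so that the set of all entries so far is not good. The result is a stream for $s$ on which the conjecture differs from $\{s\}$ at the end of every round. So $s$ is not identified. ∎

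The last step is the diagonal argument behind the locking sequences of Blum and Blum [5] and the tell-tales of Angluin [1]. It is short here because the conjectures depend only on the set of observations received.

## 5 Conclusion

We derived the four theorems of [2] from two formulas for the conjectures. Minimal revision intersects the prior tie class of the true state with the observations received from the first favouring one onwards (Lemma 1). This gives both universality results (Theorems 1 and 2) and the appropriate priors on finite spaces (Theorem 3) and infinite spaces (Proposition 1). Conditioning and lexicographic upgrade minimise the prior over the intersection of all observations (Lemma 2), which gives their appropriate priors (Theorem 4).

Lemma 1 relies on every observation being true. A false one can put new states ahead of the true state, so the question in [2] about priors for minimal revision under erroneous observations is not settled here.
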